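\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\up}{\overline{\rho}}
\newcommand{\lo}{\underline{\rho}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{Continuous-time Mean-Variance Portfolio Selection\\
with Hidden Factors in a Large Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares the efficient frontiers of two agents in a market with a bond and $m$ stocks whose mean returns are driven by finitely many diffusion factors. One agent sees the factors, and the other sees only prices. With pervasive loadings, prices reveal the risk premia as $m\to\infty$, yet the two frontiers move apart. Suppose that the factors are nondegenerate, are independent of the stock noise and have a positive initial density. Suppose also that the vector of risk premia has zeros, at each of which its Jacobian is nonzero. Under regularity conditions, both maximal Sharpe ratios grow exponentially in $\sqrt m$ at every fixed horizon, and we find both exponents. With one risk premium their quotient is $\sqrt2-1$, whatever the factor dynamics. With $p$ premia its possible values are exactly the numbers between $(p+1-\sqrt{p^2+p})/\sqrt2$ and $\sqrt2-1$. We also find the exponential gap for Gaussian factors correlated with the stocks, when less than half of the factor covariance can be hedged and the factor-mimicking portfolios are asymptotically uncorrelated with the factor noise.
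\end{abstract}

\section{Introduction}

The mean-variance rule of Markowitz \cite{Mar} was treated in continuous time as a linear-quadratic problem in \cite{ZL}, and with random coefficients in \cite{LZ}. In \cite{XZ}, it is solved for an agent who sees only asset prices. A convenient description of random mean returns is the factor model of Bielecki and Pliska \cite{BP}, studied under partial information in \cite{NP}. Pang, Ni, Li and Yiu \cite{PNLY} bring these lines together. Their agent trades $m$ stocks, estimates $n$ hidden Gaussian factors by a Kalman filter, and minimizes the variance of terminal wealth.

In that model $m$ and $n$ are separate parameters, and each new stock is one more observation of the same factors. If the loadings are pervasive, the error of the filter tends to zero as $m$ grows. It is natural to ask whether hidden factors still cost anything in a large market. Does the frontier based on prices approach the frontier of an agent who sees the factors?

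For a fixed market, the cost of a hidden drift has been studied mainly for power utility. In \cite{Bre} and \cite{CHN}, it is computed for Gaussian drifts from a relation between two Riccati equations. In \cite{Pap}, it is represented for nonlinear factors by backward stochastic differential equations. For large markets, \cite{DNX} and \cite{DKKM} find a gap between feasible and infeasible Sharpe ratios. Their gap arises because the number of unknown parameters grows too fast for all of them to be learned. Here the number of unknown processes is fixed, and they are learned consistently.

This paper shows that the answer is nevertheless negative. Let $\SR_\cG$ and $\SR_\cF$ be the maximal Sharpe ratios under partial and full information. We allow nonlinear factors independent of the stock noise, and $p$ risk premia that are nonlinear functions of the factors. Under Assumptions (PV) and (F) below, which require a common zero of the premia, we find the limits of $m^{-1/2}\log(1+\SR^2)$ for both agents. If the Jacobian of the premia is nonzero at every common zero, then
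\begin{equation}\label{intro}
\SR_\cG=\SR_\cF^{\,\varrho+o(1)},\qquad
0.353<\frac{p+1-\sqrt{p^2+p}}{\sqrt2}\le\varrho\le\sqrt2-1<0.415 .
\end{equation}
The number $\varrho$ is given by a variational formula, and both bounds on it are attained for every $p$. They coincide for $p=1$. This is the main contribution. We then treat the correlated Gaussian model of \cite{PNLY} under Assumption (CG). There the quotient of the two minimal variances again grows exponentially in $\sqrt m$, whether or not the premia have a zero.

The full-information exponent is the classical harmonic approximation of a ground state energy; see \cite{Sim}. The partial-information exponent concerns a negative moment of the likelihood of a nonlinear filter. For Gaussian signals such moments are classical in detection theory \cite{VT}. For nonlinear signals, the small-noise results of \cite{Pic,PZ} describe the conditional law along typical observations, whereas our moment is carried by exponentially rare ones. To our knowledge, neither its asymptotics nor (\ref{intro}) has appeared before. We use the pathwise likelihood of \cite{Cla} to reduce the problem to Brownian factors on short time blocks.

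Section 2 sets up the model and expresses both frontiers as expectations. Section 3 solves an auxiliary problem with Brownian factors. Section 4 derives the two frontiers in a large market. Section 5 deals with correlated Gaussian factors, and Section 6 concludes.

\section{Mean-Variance Model}

Fix a horizon $T>0$. The bond earns a bounded deterministic rate $r(t)$. The stock prices and the $\R^n$-valued factor process satisfy
\begin{equation}\label{model}
\left\{\begin{array}{l}
dS_i(t)=S_i(t)\big\{\mu_i(t)dt+\sum_j\sigma_{ij}dW^j(t)\big\},\quad i=1,\dots,m,\\[2pt]
\mu(t)=r(t)\mathbf 1+Ah(y(t)),\\[2pt]
dy(t)=b(y(t))dt+\Lambda(y(t))dW^0(t).
\end{array}\right.
\end{equation}
Here $W$ and $W^0$ are standard Brownian motions, $W^0$ has dimension $n$, and $W,W^0,y(0)$ are independent. The function $h:\R^n\to\R^p$ gives the risk premia. The constant matrices $\sigma$ and $A\in\R^{m\times p}$ depend on $m$, while $h$ and the law of $y$ do not. Let $\mathcal L$ be the generator of $y$. The letter $C$ denotes a positive constant that may change from line to line.

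\medskip
\emph{Assumption (PV).} $\Gamma=\sigma\sigma^\top>0$, and $J=A^\top\Gamma^{-1}A$ satisfies $J/m\to I$ as $m\to\infty$.

\medskip
\emph{Assumption (F).} The functions $b,\Lambda$ are Lipschitz, and $\Lambda$ is bounded and everywhere invertible. The variable $y(0)$ has a finite second moment and a continuous positive density. The function $h$ is $C^2$ with bounded Jacobian $\nabla h$, and
\[
|\mathcal Lh|\le C(1+|h|),\qquad \liminf_{|x|\to\infty}|h(x)|>0,\qquad \cZ=\{h=0\}\neq\emptyset .
\]

\begin{remark}
Any positive definite limit of $J/m$ can be absorbed into $h$. The model of \cite{BP} has $\mu=a+Ay$. With independent noises, a nondegenerate Gaussian prior and $a+A\bar y=r\mathbf 1$ for a fixed $\bar y$, it is the case $h(y)=y-\bar y$. In general $\cZ$ is compact, but it need not be finite.
\end{remark}

Let $\cF$ be the augmented filtration of $(y(0),W^0,W)$, and let $\cG$ be that of the prices. The latter is generated by the excess returns $dR=(\mu-r\mathbf 1)dt+\sigma dW$. If $\pi(t)$ is the vector of amounts held in the stocks, wealth obeys $dX=rXdt+\pi^\top dR$ with $X(0)=x_0$.

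\begin{defi}\label{adm}
Let $\cH\in\{\cF,\cG\}$. A portfolio is \emph{$\cH$-admissible} if it is $\cH$-progressive, $E\int_0^T|\pi|^2dt<\infty$ and $E\sup_{t\le T}X(t)^2<\infty$. Its \emph{gain} is $G=X(T)-x_0e^{\int_0^Tr}$. The supremum of $EG/\sqrt{\Var G}$ over nonzero gains is denoted by $\SR_\cH$.
\end{defi}

The gains form a linear space. They are integrals against $R$, once the bounded compounding factor is absorbed into $\pi$. By scaling, the efficient frontier for targets $\bar x>x_0e^{\int_0^Tr}$ is
\[
\Var_\cH(\bar x):=\inf\{\Var X(T):EX(T)=\bar x\}=\frac{\big(\bar x-x_0e^{\int_0^Tr}\big)^2}{\SR_\cH^2},
\]
and
\begin{equation}\label{quad}
(1+\SR_\cH^2)^{-1}=\inf_GE(1-G)^2 .
\end{equation}

From now on $m$ is so large that $J>0$. Put
\[
\kappa=\sqrt m,\quad h_m=(J/m)^{1/2}h,\quad \theta(t)=\kappa h_m(y(t)),\quad Y=J^{-1/2}A^\top\Gamma^{-1}R .
\]
Then $dY=\theta dt+dB$, where $B$ is a standard $p$-dimensional Brownian motion independent of $y$.

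\begin{remark}
Since $E|h(y(t))-h(y(s))|^2\le C|t-s|$, the statistic $\kappa(Y(t)-Y(t-1/\kappa))$ estimates $\theta(t)$ with mean square error $O(\kappa)$ for $t\ge1/\kappa$. Hence
\[
E\int_0^T\big|h(y(t))-E[h(y(t))\mid\cG_t]\big|^2dt=O(m^{-1/2}).
\]
In this sense prices reveal the premia.
\end{remark}

For a continuous semimartingale $g$ and a fixed continuous path $Y$ with $Y(0)=0$, define
\begin{equation}\label{F}
\int_0^\ell g^\top dY=g(\ell)^\top Y(\ell)-\int_0^\ell Y^\top dg,\qquad
F_\ell(g;Y)=\int_0^\ell g^\top dY-\frac12\int_0^\ell|g|^2ds .
\end{equation}
The first expression is the It\^o integral when $Y$ is a Brownian motion independent of $g$. Whenever $Y$ appears as an argument, $E$ integrates over the factors with $Y$ fixed, and $\EE$ integrates over $Y$ with respect to Wiener measure. Set $\rho_T(Y)=E\exp F_T(\theta;Y)$.

Formulas of the following type are known; see \cite{LP,XZ}. We include a proof for our class of portfolios.

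\begin{lem}\label{front}
We have
\[
1+\SR_\cF^2=\Big(Ee^{-\int_0^T|\theta|^2dt}\Big)^{-1},\qquad 1+\SR_\cG^2=\EE[1/\rho_T]<\infty .
\]
\end{lem}

\begin{proof}
Let $\Theta(t)=\int_0^t|\theta|^2ds$, $Z(t)=\exp\{-\int_0^t\theta^\top dB-\Theta(t)/2\}$ and $Z^*=e^{-\Theta}Z$. Then $dZ^*=-Z^*\theta^\top dY$ and $E[Z^*(t)^2\mid y]=e^{-\Theta(t)}$. Therefore $E\int_0^T|Z^*\theta|^2dt\le1$. Also $0<Z^*(t)\le1-\int_0^tZ^*\theta^\top dB$. So $1-Z^*(T)$ is an $\cF$-admissible gain.

Enlarge $\cF$ initially by the whole path of $y$. Then $W$ remains a Brownian motion, and $e^{-\Theta(T)}Z(t)$ is a square integrable martingale ending at $Z^*(T)$. By It\^o's formula, its product with any admissible integral $\int_0^t\pi^\top dR$ is a local martingale. This product has an integrable supremum. Thus $Z^*(T)$ is orthogonal to all gains, and the infimum in (\ref{quad}) is $EZ^*(T)^2=Ee^{-\Theta(T)}$.

Under $dQ=Z(T)dP$, the process $\Gamma^{-1/2}R$ is a Brownian motion independent of $y$, and $y$ keeps its law. Hence $\xi=1/\rho_T(Y)$ is the density of $Q$ on $\cG_T$, and $E\xi^2=\EE[1/\rho_T]$. This is finite, because Jensen's inequality gives $\log\rho_T\ge\int_0^T(E\theta)^\top dY-E\Theta(T)/2$.

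Each $\cG$-admissible integral is a $Q$-local martingale with $Q$-integrable supremum. So the gains are orthogonal to $\xi$. Conversely, bounded variables of $Q$-mean zero are dense in $\xi^\perp\subset L^2(\cG_T,P)$, by truncation. Each of them is the terminal value of a bounded process $\int\pi^\top dR$, by martingale representation under $Q$. Stopping when $\int|\pi|^2dt$ reaches a large level approximates it by admissible gains. Thus the closure of the gains is $\xi^\perp$, and the infimum in (\ref{quad}) is $1/E\xi^2$.
\end{proof}

\section{The Auxiliary Problem}

Near a point $z\in\cZ$, on time scale $1/\kappa$ and space scale $\kappa^{-1/2}$, the premium looks like a linear image of a standard $n$-dimensional Brownian motion $w$. This section studies the likelihood of such signals on $[0,\ell]$, where $\ell\ge1$. For $H\in\R^{p\times n}$, define
\begin{align*}
\up(H;Y)&=\sup_{c\in\R^p}E\exp F_\ell(c+Hw;Y),\\
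\lo(H;Y)&=\inf_{|\xi|\le1}E\big[\exp F_\ell(H(\xi+w);Y);\ |\xi+w(\ell)|\le1\big].
\end{align*}

\subsection{Analysis of the likelihood}

For $k\ge1$, let $\omega_k=\pi k/\ell$, $e_k(s)=\sqrt{2/\ell}\cos\omega_ks$ and $f_k(s)=\sqrt{2/\ell}\sin\omega_ks$. Put $\eta_k=\int_0^\ell e_kdY$ and $\zeta_k=\int_0^\ell f_kdY$. Integration by parts shows that $(\eta_k/\omega_k)$ and $(\zeta_k/\omega_k)$ are square summable for every continuous $Y$. For a $p\times p$ matrix $K\ge0$, write
\[
\Pi_K(\omega)=K(\omega^2I+K)^{-1},\qquad
U_K(\eta)=\frac12\sum_{k\ge1}\Big[\log\det(I+K/\omega_k^2)-\eta_k^\top\Pi_K(\omega_k)\eta_k\Big].
\]
The product formula for $\sinh$ gives, uniformly for bounded $K$,
\begin{equation}\label{U0}
U_K(0)=\frac\ell2\tr K^{1/2}+O(\log\ell),\qquad\ell\to\infty .
\end{equation}

\begin{lem}\label{lin}
Let $K=HH^\top$. For every continuous $Y$ with $Y(0)=0$,
\begin{align}
\up(H;Y)&\le\exp\{|Y(\ell)|^2/(2\ell)-U_K(\eta)\},\label{linup}\\
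\lo(H;Y)&\ge C^{-1}\ell^{-n/2}\exp\{-2|V|-U_K(\zeta)\}.\label{linlo}
\end{align}
Here each coordinate of $V\in\R^{2n}$ has the form $\int_0^\ell f^\top dY$, with $f$ smooth, independent of $Y$, and $\int_0^\ell|f|^2ds\le C$. The constant $C$ depends only on $H$.
\end{lem}

\begin{proof}
For independent standard normal vectors $\xi_k\in\R^n$, Gaussian integration gives
\begin{equation}\label{gauss}
E\exp\sum_k\Big(\frac{\eta_k^\top H\xi_k}{\omega_k}-\frac{|H\xi_k|^2}{2\omega_k^2}\Big)=e^{-U_K(\eta)} .
\end{equation}
The passage to the infinite sum is valid because the partial products are bounded in $L^2$. The same holds with $\zeta$ in place of $\eta$.

Let a bar denote the average over $[0,\ell]$. For $g=c+Hw$,
\[
F_\ell(g;Y)=\bar g^\top Y(\ell)-\frac\ell2|\bar g|^2+F_\ell(H(w-\bar w);Y).
\]
The first two terms add up to at most $|Y(\ell)|^2/(2\ell)$. With $\xi_k=-\int f_kdw$, we have $w-\bar w=\sum\xi_ke_k/\omega_k$ and
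\[
\int_0^\ell(H(w-\bar w))^\top dY=\int_0^\ell\big(sY(\ell)/\ell-Y(s)\big)^\top Hdw=\sum_k\frac{\eta_k^\top H\xi_k}{\omega_k}.
\]
So (\ref{gauss}) proves (\ref{linup}).

Given $\xi+w(\ell)=\xi'$, the path $\xi+w$ is a straight line plus a Brownian bridge $v$. Expanding $v$ in the basis $(f_k)$ in the same way gives $E\exp F_\ell(Hv;Y)=e^{-U_K(\zeta)}$. Let $\phi$ minimize
\[
\mathcal I(\phi)=\frac12\int_0^\ell(|\phi'|^2+|H\phi|^2)ds,\qquad\phi(0)=\xi,\quad\phi(\ell)=\xi',
\]
so that $\phi''=H^\top H\phi$. Shift the straight line to $\phi$ by the Cameron--Martin formula. The cross terms $-\int\phi'^\top dv$ and $-\int(H\phi)^\top Hv\,ds$ cancel. Hence the expectation in the definition of $\lo$ equals
\[
(2\pi\ell)^{-n/2}e^{-U_K(\zeta)}\int_{|\xi'|\le1}\exp\Big\{\int_0^\ell(H\phi)^\top dY-\mathcal I(\phi)\Big\}d\xi' .
\]
Comparison with a piecewise linear path vanishing on $[1/2,\ell-1/2]$ gives $\mathcal I(\phi)\le C$ for $|\xi|,|\xi'|\le1$. Since $\phi$ is linear in $(\xi,\xi')$, we have $\int(H\phi)^\top dY=V^\top(\xi,\xi')$ with $V$ as stated. This proves (\ref{linlo}).
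\end{proof}

\subsection{Optimal weights}

A price path makes $1/\rho_T$ large only if it is unlikely under every zero of $h$ at once. This leads to a mixture of the zeros. Let $\mathbf H$ be a nonempty compact set of $p\times n$ matrices, and let $\cK=\{HH^\top:H\in\mathbf H\}$. For a probability measure $\nu$ on $\cK$, put $\Pi_\nu=\int\Pi_K\,\nu(dK)$ and
\begin{equation}\label{gamma}
\gamma(\nu)=\frac12\int\tr K^{1/2}\,\nu(dK)-\frac1{2\pi}\int_0^\infty\log\det(I+\Pi_\nu(\omega))\,d\omega,
\qquad\gamma^*=\min_\nu\gamma(\nu).
\end{equation}
By dominated convergence, $\gamma$ is weakly continuous. So the minimum exists and equals the infimum over finitely supported $\nu$. We shall often use
\begin{equation}\label{int}
\int_0^\infty\log(1+x^2/\omega^2)\,d\omega=\pi x,\qquad x\ge0 .
\end{equation}

\begin{thm}\label{aux}
(a) If $\nu=\sum_i\nu_i\delta_{K_i}$ is finitely supported and $K_i=H_iH_i^\top$, then
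\[
\limsup_{\ell\to\infty}\frac1\ell\log\EE\prod_i\lo(H_i;Y)^{-\nu_i}\le\gamma(\nu).
\]
(b) We have
\[
\liminf_{\ell\to\infty}\frac1\ell\log\EE\Big[1\Big/\sup_{H\in\mathbf H}\up(H;Y)\Big]\ge\gamma^* .
\]
\end{thm}

\begin{proof}
Under Wiener measure, each of $(\eta_k)$ and $(\zeta_k)$ is a sequence of independent standard normal vectors. Let $U_\nu=\sum\nu_iU_{K_i}$, evaluated at either sequence. Then
\begin{align}
\log\EE e^{U_\nu}&=\frac12\sum_k\Big[\sum_i\nu_i\log\det(I+K_i/\omega_k^2)-\log\det(I+\Pi_\nu(\omega_k))\Big]\nonumber\\
&=\ell\gamma(\nu)+o(\ell).\label{tilt}
\end{align}
Here and below, Riemann sums converge because the summands are continuous in $\omega$ and dominated by a decreasing integrable function. Let $\EE_\nu$ be expectation under the density $e^{U_\nu}/\EE e^{U_\nu}$. Under it the terms of the chosen sequence are independent centered normal vectors, with covariances $(I+\Pi_\nu(\omega_k))^{-1}\le I$.

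(a) Use the sequence $\zeta$. By (\ref{linlo}), the expectation is at most
\[
C\ell^{n/2}\,\EE e^{U_\nu}\ \EE_\nu\exp\Big(2\sum_i|V_i|\Big).
\]
Since $(f_k)$ is an orthonormal basis, each $V_i$ is a linear function of $\zeta$. Under $\EE_\nu$ it is therefore centered normal, with covariance bounded independently of $\ell$. So the last factor is bounded, and (\ref{tilt}) gives the claim.

(b) Use the sequence $\eta$, which is independent of $Y(\ell)$. By (\ref{linup}), the expectation is at least $2^{-p/2}\EE\exp(\min_\cK U_K)$. Take a finite $\delta$-net $\{K_i\}\subset\cK$ in operator norm, and let $\nu$ minimize $\gamma$ among the measures on this net. By Jensen's inequality,
\begin{equation}\label{jensen}
\log\EE\exp\big(\min_\cK U_K\big)\ge\log\EE e^{U_\nu}+\EE_\nu\big[\min_\cK U_K-U_\nu\big].
\end{equation}
Write $\partial_i\gamma$ for the derivative of (\ref{gamma}) in $\nu_i$. Then
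\begin{align*}
\EE_\nu U_{K_i}&=\frac12\sum_k\Big[\log\det(I+K_i/\omega_k^2)-\tr\big(\Pi_{K_i}(I+\Pi_\nu)^{-1}\big)(\omega_k)\Big]\\
&=\ell\,\partial_i\gamma(\nu)+o(\ell).
\end{align*}
The variance of $U_{K_i}$ under $\EE_\nu$ is at most $\frac p2\sum_k\|\Pi_{K_i}(\omega_k)\|^2=O(\ell)$. Minimality on the simplex gives $\partial_i\gamma(\nu)\ge\sum_j\nu_j\partial_j\gamma(\nu)$ for every $i$. Consequently
\[
\EE_\nu\big[\min_iU_{K_i}-U_\nu\big]\ge-o(\ell).
\]

If $\|K-K'\|\le\delta$, then $\omega^2I+K\le(1+\delta/\omega^2)(\omega^2I+K')$. The resolvent identity also gives $\|\Pi_K-\Pi_{K'}\|\le\min(1,\delta/\omega^2)$. Hence
\[
\min_iU_{K_i}-\min_\cK U_K\le\frac12\sum_k\Big[p\log(1+\delta/\omega_k^2)+\min(1,\delta/\omega_k^2)|\eta_k|^2\Big].
\]
The $\EE_\nu$-mean of the right side is at most $p\ell\sqrt\delta$. So (\ref{jensen}) is at least $\ell(\gamma^*-p\sqrt\delta)-o(\ell)$. Let $\ell\to\infty$ and then $\delta\to0$.
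\end{proof}

\section{Efficient Frontier}

We now apply Section 3 with $\mathbf H=\{H(z):z\in\cZ\}$, where
\[
H(z)=\nabla h(z)\Lambda(z),\qquad K(z)=H(z)H(z)^\top,\qquad\lambda=\min_{z\in\cZ}\tr K(z)^{1/2}.
\]
Thus $K(z)$ is the instantaneous covariance of the premia at $z$. Note that $\lambda>0$ exactly when $\nabla h$ is nonzero at every point of $\cZ$.

Let $y^x$ be the factor process started at $x$. For $0\le s\le\ell$, put $g^x(s)=\sqrt\kappa\,h_m(y^x(s/\kappa))$. For $z\in\cZ$, let $O_\kappa(z)=\{z+\kappa^{-1/2}\Lambda(z)\xi:|\xi|\le1\}$. Define
\begin{align*}
\up_\kappa(Y)&=\sup_{x\in\R^n}E\exp F_\ell(g^x;Y),\\
\lo_{\kappa,z}(Y)&=\inf_{x\in O_\kappa(z)}E\big[\exp F_\ell(g^x;Y);\ y^x(\ell/\kappa)\in O_\kappa(z)\big].
\end{align*}
The next lemma compares these quantities with those of the auxiliary problem.

\begin{lem}\label{block}
Fix $\ell\ge1$ and $z\in\cZ$. For every continuous $Y$ with $Y(0)=0$,
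\[
\limsup_{m\to\infty}\up_\kappa(Y)\le\sup_{H\in\mathbf H}\up(H;Y),\qquad
\liminf_{m\to\infty}\lo_{\kappa,z}(Y)\ge\lo(H(z);Y).
\]
Moreover, there are $C$ and $m_0$, independent of $Y$, such that
\begin{equation}\label{dom}
1/\lo_{\kappa,z}(Y)\le Ce^{C\|Y\|_\infty},\qquad m\ge m_0 .
\end{equation}
\end{lem}

\begin{proof}
Realize all the processes with the same rescaled Brownian motion $w(s)=\sqrt\kappa\,W^0(s/\kappa)$. Write $g=g^x$ and $c=g(0)$. It\^o's formula gives
\[
dg=\alpha\,ds+dM,\qquad dM=(\nabla h_m\Lambda)(y^x(s/\kappa))\,dw,\qquad|\alpha|\le C\kappa^{-1/2}(1+|g|).
\]
The integrand of $M$ is bounded. So $M^*=\sup_{s\le\ell}|M(s)|$ and $M^Y=\int_0^\ell Y^\top dM$ have exponential moments of all orders, bounded uniformly in $m$ and $x$. By Gronwall's inequality,
\begin{equation}\label{gron}
\sup_{s\le\ell}|g(s)-c|\le C\big(M^*+\kappa^{-1/2}(1+|c|)\big).
\end{equation}
Together with (\ref{F}), this gives
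\begin{equation}\label{ibp}
\Big|\int_0^\ell g^\top dY\Big|\le C_1\|Y\|_\infty(1+|c|+M^*)+|M^Y| .
\end{equation}
In particular, the expectations defining $\up_\kappa$ and $\lo_{\kappa,z}$ are continuous in $Y$. Both functions are therefore semicontinuous, hence measurable.

Choose $u>0$ with $\ell u=C_1\|Y\|_\infty+2$, and use $-|g|^2/2\le u^2/2-u|c|+u|g-c|$. For large $m$, (\ref{gron}) and (\ref{ibp}) yield $F_\ell(g;Y)\le C_Y(1+M^*)+|M^Y|-|c|$. Thus, uniformly in $x$,
\begin{equation}\label{ui}
E\exp\big(2F_\ell(g;Y)\big)\le C_Y'e^{-2|c|}.
\end{equation}

Take a subsequence realizing the upper limit, and starting points $x_m$ that approach the supremum. Let $c_m=\sqrt\kappa\,h_m(x_m)$. If $(c_m)$ is unbounded, (\ref{ui}) shows that the upper limit is zero. Otherwise $h(x_m)\to0$. By Assumption (F) we may then suppose that $x_m\to z'\in\cZ$ and $c_m\to c$. The path $y^{x_m}(s/\kappa)$, $s\le\ell$, tends uniformly to $z'$ in probability. Hence $\alpha\to0$ and the integrand of $M$ tends to $H(z')$, both in $L^2(ds\times dP)$. It follows that
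\[
F_\ell(g^{x_m};Y)\to F_\ell(c+H(z')w;Y)\quad\mbox{in probability}.
\]
By (\ref{ui}), the expectations of the exponentials converge. This proves the first claim.

For the second claim, take $x_m=z+\kappa^{-1/2}\Lambda(z)\xi_m$ approaching the infimum, with $\xi_m\to\xi$ along a subsequence. Now $c_m\to H(z)\xi$, and
\[
\sqrt\kappa\,\Lambda(z)^{-1}\big(y^{x_m}(\ell/\kappa)-z\big)\to\xi+w(\ell)\quad\mbox{in probability}.
\]
The limit does not charge the unit sphere. So the preceding argument applies with the indicator included.

The same convergence shows that $P(y^x(\ell/\kappa)\in O_\kappa(z))\ge\epsilon$ for some $\epsilon>0$, all $x\in O_\kappa(z)$ and all large $m$. For these $x$ the value $|c|$ is bounded, so $E|F_\ell(g^x;Y)|\le C(1+\|Y\|_\infty)$. Jensen's inequality, applied conditionally on the event, gives $\lo_{\kappa,z}\ge\epsilon\exp\{-C(1+\|Y\|_\infty)/\epsilon\}$. This is (\ref{dom}).
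\end{proof}

We can now give the main theorem.

\begin{thm}\label{main}
Under Assumptions (PV) and (F), for every $T>0$,
\[
\lim_{m\to\infty}\frac{\log(1+\SR_\cF^2)}{T\sqrt m}=\frac\lambda{\sqrt2},\qquad
\lim_{m\to\infty}\frac{\log(1+\SR_\cG^2)}{T\sqrt m}=\gamma^*,
\]
where $\gamma^*$ is given by (\ref{gamma}) with $\cK=\{K(z):z\in\cZ\}$.
\end{thm}

\begin{proof}
Fix $\ell$, and cut $Y$ into the blocks
\[
Y^j(s)=\sqrt\kappa\,\big[Y((j\ell+s)/\kappa)-Y(j\ell/\kappa)\big],\qquad0\le s\le\ell,\quad j\ge0 .
\]
Under Wiener measure they are independent standard Brownian motions. For a fixed path $Y$, the log-likelihood (\ref{F}) is additive over blocks and invariant under this rescaling. Also $P(y(0)\in O_\kappa(z))\ge C^{-1}\kappa^{-n/2}$. The Markov property of $y$ therefore gives, for each $z\in\cZ$ and each integer $q\ge1$,
\begin{equation}\label{prod}
C^{-1}\kappa^{-n/2}\prod_{j<q}\lo_{\kappa,z}(Y^j)\le\rho_{q\ell/\kappa}(Y)\le\prod_{j<q}\up_\kappa(Y^j).
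\end{equation}
Both Sharpe ratios are nondecreasing in the horizon, since an agent may stop trading. So we may take for $q$ the number $\kappa T/\ell$, rounded up or down as needed.

Let $\nu=\sum\nu_i\delta_{K(z_i)}$ be finitely supported. Take the geometric mean, with weights $\nu_i$, of the left inequalities in (\ref{prod}) for the points $z_i$. Lemma \ref{front} and the independence of the blocks give
\[
1+\SR_\cG^2\le C\kappa^{n/2}\Big(\EE\prod_i\lo_{\kappa,z_i}(Y)^{-\nu_i}\Big)^{\lceil\kappa T/\ell\rceil}.
\]
The right side of (\ref{dom}) is Wiener integrable. By the reverse Fatou lemma and Lemma \ref{block},
\[
\limsup_{m\to\infty}\frac{\log(1+\SR_\cG^2)}{\kappa T}\le\frac1\ell\log\EE\prod_i\lo(H(z_i);Y)^{-\nu_i}.
\]
Let $\ell\to\infty$, apply Theorem \ref{aux}(a), and take the infimum over $\nu$. The upper limit is at most $\gamma^*$.

The right inequality in (\ref{prod}) gives $1+\SR_\cG^2\ge(\EE[1/\up_\kappa])^{\lfloor\kappa T/\ell\rfloor}$. By Fatou's lemma and Lemma \ref{block},
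\[
\liminf_{m\to\infty}\frac{\log(1+\SR_\cG^2)}{\kappa T}\ge\frac1\ell\log\EE\Big[1\Big/\sup_{H\in\mathbf H}\up(H;Y)\Big].
\]
Theorem \ref{aux}(b) shows that the lower limit is at least $\gamma^*$.

Finally, $(1+\SR_\cF^2)^{-1}$ is $\rho_T(0)$ computed with $\sqrt2h$ in place of $h$. Apply (\ref{prod}) and Lemmas \ref{block} and \ref{lin} to this function and the path $Y=0$. By (\ref{U0}), both the upper and the lower limit of $(\kappa T)^{-1}\log(1+\SR_\cF^2)$ are
\[
\min_{z\in\cZ}\tfrac12\tr(2K(z))^{1/2}+O(\ell^{-1}\log\ell).
\]
Letting $\ell\to\infty$ finishes the proof.
\end{proof}

\begin{thm}\label{range}
Assume (PV), (F) and $\lambda>0$. Put $\varrho=\sqrt2\,\gamma^*/\lambda$. Then
\[
\SR_\cG=\SR_\cF^{\,\varrho+o(1)},\qquad
\frac{\Var_\cG(\bar x)}{\Var_\cF(\bar x)}=\exp\Big\{(1-\varrho)\lambda T\sqrt{m/2}+o(\sqrt m)\Big\},
\]
and
\begin{equation}\label{bounds}
\frac{p+1-\sqrt{p^2+p}}{\sqrt2}\le\varrho\le\sqrt2-1 .
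\end{equation}
We have $\varrho=\sqrt2-1$ if $p=1$, or if $K$ is constant on $\cZ$. For each $p$, every number in the interval (\ref{bounds}) occurs in some model with a single factor.
\end{thm}

\begin{proof}
By (\ref{int}), $\gamma(\delta_K)=(1-1/\sqrt2)\tr K^{1/2}$. This gives the upper bound, with equality when $\cK$ is a single point.

For the lower bound, fix $\nu$ and put $e(\omega)=\tr\Pi_\nu(\omega)$. Then $\int_0^\infty e\,d\omega=\frac\pi2\int\tr K^{1/2}d\nu$. The inequality of arithmetic and geometric means gives $\log\det(I+\Pi_\nu)\le p\log(1+e/p)$. Thus
\[
\gamma(\nu)\ge\frac1{2\pi}\int_0^\infty\psi(e(\omega))\,d\omega,\qquad\psi(x)=2x-p\log(1+x/p).
\]
We compare $e$ with $e_*(\omega)=\lambda^2/(\omega^2+\lambda^2)$. For $\Omega>0$, the function $x\mapsto x\arctan(\Omega/x)$ is increasing and concave and vanishes at $0$. It is therefore subadditive. If $\lambda_j(K)$ are the eigenvalues of $K^{1/2}$, we obtain
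\begin{equation}\label{major}
\int_0^\Omega e\,d\omega=\int\sum_j\lambda_j(K)\arctan\frac\Omega{\lambda_j(K)}\,\nu(dK)\ge\lambda\arctan\frac\Omega\lambda=\int_0^\Omega e_*\,d\omega .
\end{equation}
Convexity gives $\psi(e)-\psi(e_*)\ge\psi'(e_*)(e-e_*)$. The weight $\psi'(e_*(\omega))$ is positive, bounded and decreasing in $\omega$. So (\ref{major}) and an integration by parts give $\int\psi(e)\ge\int\psi(e_*)$. By (\ref{int}),
\[
\frac1{2\pi}\int_0^\infty\psi(e_*)\,d\omega=\frac\lambda2\Big(p+1-\sqrt{p^2+p}\Big).
\]
This proves (\ref{bounds}), whose ends agree for $p=1$. In particular $\gamma^*>0$. Both Sharpe ratios then tend to infinity, and the two asymptotic formulas follow from Theorem \ref{main}.

It remains to construct the examples for $p\ge2$. Take $n=1$, $b=0$, $\Lambda=1$, a standard normal $y(0)$, and unit vectors $v_1,\dots,v_p\in\R^p$. Since $\R^p\setminus\{0\}$ is connected, there is a smooth $h$, constant near $+\infty$ and near $-\infty$, which vanishes exactly at $1,\dots,p$ and has $h'(i)=v_i$. Then $K(i)=v_iv_i^\top$ and $\lambda=1$. If the $v_i$ are equal, $\varrho=\sqrt2-1$. If they are orthonormal, equal weights give $\Pi_\nu=e_*I/p$, and the lower bound is attained. Finally, $\gamma^*$ is continuous in $(v_1,\dots,v_p)$, being the minimum of a jointly continuous function over the simplex. Hence all intermediate values occur.
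\end{proof}

\section{Correlated Gaussian Factors}

We return to the model of \cite{PNLY}, with constant $r$ and $\sigma$:
\begin{equation}\label{BP}
dR=(a-r\mathbf 1+Ay)dt+\sigma dW,\qquad dy=(d+Dy)dt+\Lambda dW,\qquad y(0)=y_0\in\R^n .
\end{equation}
One Brownian motion $W$, of dimension $n+m$, now drives both equations and generates $\cF$. Both agents know $y_0$. Definition \ref{adm} and formula (\ref{quad}) are unchanged. With $\Gamma=\sigma\sigma^\top>0$ and $J=A^\top\Gamma^{-1}A$, put
\[
N=\Lambda\Lambda^\top,\qquad M=\Lambda\sigma^\top\Gamma^{-1}A,\qquad\Xi=\Lambda\sigma^\top\Gamma^{-1}\sigma\Lambda^\top .
\]

\emph{Assumption (CG).} The data $d,D,N,y_0$ do not depend on $m$. As $m\to\infty$, we have $J/m\to I$, $M=o(\sqrt m)$ and $\Xi\to\Xi_\infty$, where $N/2-\Xi_\infty>0$.

\begin{remark}
The matrix $\Xi$ is the part of the factor covariance that the stocks can hedge. The condition on $M$ says that the factor-mimicking portfolios $A^\top\Gamma^{-1}R$ are asymptotically uncorrelated with the factor noise. For example, let $\sigma=(\sigma_0,I_m)$ and $\Lambda=(\Lambda_0,0)$. Then $M=\Lambda_0(I+\sigma_0^\top\sigma_0)^{-1}\sigma_0^\top A$. This is bounded if the entries of $\sigma_0,A$ are bounded and the Gram matrix of the nonzero columns of $\sigma_0$ is at least $mI/C$.
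\end{remark}

We first need a verification result.

\begin{lem}\label{ver}
Suppose that $dR=Ax\,dt+\sigma dW$ and $dx=Dx\,dt+\Lambda(t)dW$, where $W$ is a Brownian motion in the agent's filtration, $\Lambda$ is deterministic and continuous, and $x(0)$ is deterministic. Let $P$ be a symmetric solution on $[0,T]$ of
\begin{equation}\label{ric}
-\dot P=2J+(D-2M)^\top P+P(D-2M)-P(N-2\Xi)P,\qquad P(T)=0 .
\end{equation}
Then $P\ge0$, and $\log(1+\SR^2)=\frac12x(0)^\top P(0)x(0)+\frac12\int_0^T\tr(NP)dt$.
\end{lem}

\begin{proof}
The right side of (\ref{ric}) equals
\[
(D-NP/2)^\top P+P(D-NP/2)+2(A-\sigma\Lambda^\top P)^\top\Gamma^{-1}(A-\sigma\Lambda^\top P).
\]
Variation of constants gives $P\ge0$. Put $u=\Gamma^{-1}(A-\sigma\Lambda^\top P)x$ and
\[
L(t)=\exp\Big\{-\frac12x^\top Px-\frac12\int_t^T\tr(NP)ds\Big\}\in(0,1].
\]
Then $dL/L=u^\top\Gamma u\,dt-x^\top P\Lambda dW$. For $z=1+\int\pi^\top dR$, the drift of $Lz^2$ is $L(\pi+zu)^\top\Gamma(\pi+zu)$. Hence $Ez(T)^2\ge L(0)$ for every admissible $\pi$.

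For the converse, let $\mathcal E^t$ be the stochastic exponential of $-\int_t^\cdot u^\top dR$. Since $|u|\le C|x|$, the Cauchy--Schwarz inequality bounds its conditional fourth moments on $[t,t+\delta]$ by $E[\exp(C\int_t^{t+\delta}|x|^2ds)\mid x(t)]^{1/2}$. The process $x$ is Gaussian. So for some $\delta>0$ independent of $t$, this bound is finite and locally bounded in $x(t)$. A portfolio admissible up to $t$ can therefore be continued admissibly on $[t,t+\delta]$ by $\pi=-z(t)\mathcal E^tu\,1_{\{|x(t)|\le j\}}$. Then
\[
E[Lz^2(t+\delta)]\le E[Lz^2(t)]+E[z(t)^2;\,|x(t)|>j].
\]
The last term is arbitrarily small for large $j$. Finitely many such steps give $Ez(T)^2\le L(0)+\epsilon$ for any $\epsilon>0$. Now use (\ref{quad}).
\end{proof}

\begin{remark}
The backward equations in \cite[Theorem 3.1]{PNLY} are linear. A factor $1/2$ is lost there in the second-order term when $\frac12fz^2$ is substituted into the Hamilton--Jacobi--Bellman equation, and this removes the quadratic term of (\ref{ric}). We do not use that theorem.
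\end{remark}

\begin{thm}
Assume (CG) in model (\ref{BP}). Let $\Phi=(N-\Xi_\infty)^{1/2}$, $\Psi=(N/2-\Xi_\infty)^{1/2}$ and
\[
\gamma_\cF=\tfrac12\tr(N\Psi^{-1}),\qquad\gamma_\cG=\tr(\Phi-\Psi).
\]
Then $0<\gamma_\cG\le(\sqrt2-1)\gamma_\cF$, with equality exactly when $\Xi_\infty=0$. For any choice of the vectors $a$,
\begin{equation}\label{gap}
\lim_{m\to\infty}\frac1{T\sqrt m}\log\frac{\Var_\cG(\bar x)}{\Var_\cF(\bar x)}=\gamma_\cF-\gamma_\cG>0 .
\end{equation}
If $a+A\bar y=r\mathbf 1$ for a fixed $\bar y$, then for $\cH=\cF,\cG$,
\begin{equation}\label{each}
\lim_{m\to\infty}\frac{\log(1+\SR_\cH^2)}{\sqrt m}=T\gamma_\cH+\frac12(y_0-\bar y)^\top\Psi^{-1}(y_0-\bar y).
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: exact formulas.} In this step use the state $x=(y,1)$. Thus $A$ gains the column $a-r\mathbf 1$, $D$ gains the column $d$ and a zero row, and $\Lambda$ gains a zero row. The leading $n\times n$ block $P_{11}$ of $P$ solves (\ref{ric}) with the original matrices. Given $P_{11}$, the block $P_{12}$ solves a linear equation, and $P_{22}$ is an integral. Step 2 shows that $P_{11}$ exists on $[0,T]$ for large $m$. So Lemma \ref{ver} applies to $\cF$.

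By the Kalman--Bucy theorem \cite[Theorem 10.3]{LS}, the filter $\hat x=E[x\mid\cG]$ satisfies
\[
dR=A\hat x\,dt+\Gamma^{1/2}dv,\qquad d\hat x=D\hat x\,dt+(\Lambda\sigma^\top+\beta A^\top)\Gamma^{-1/2}dv,
\]
where $v$ is a $\cG$-Brownian motion and $\beta\ge0$ is the error covariance. This system has the form required in Lemma \ref{ver}, with
\[
\hat M=M+\beta J,\qquad\hat N=\hat\Xi=\Xi+M\beta+\beta M^\top+\beta J\beta .
\]
Moreover $\dot\beta=D\beta+\beta D^\top+N-\hat N$ and $\beta(0)=0$.

We claim that $\hat P=P(I+\beta P)^{-1}$ solves (\ref{ric}) for the filtered system. The analogous relation for power utility appears in \cite{Bre,CHN}. If $P>0$, then $V=P^{-1}$ satisfies
\[
\dot V=2VJV+V(D-2M)^\top+(D-2M)V-N+2\Xi .
\]
Adding $\dot\beta$ shows that $\hat V=V+\beta$ satisfies
\[
\dot{\hat V}=2\hat VJ\hat V+\hat V(D-2\hat M)^\top+(D-2\hat M)\hat V+\hat N .
\]
This is the equation required of $\hat P^{-1}$. The claim is an algebraic identity that is continuous in $(P,\beta)$, so it also holds for $P\ge0$.

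Since $\hat P(0)=P(0)$, Lemma \ref{ver} gives, with $\chi=\frac12x(0)^\top P(0)x(0)\ge0$,
\begin{equation}\label{exact}
\begin{aligned}
\log(1+\SR_\cF^2)&=\chi+\frac12\int_0^T\tr(NP_{11})\,dt,\\
\log(1+\SR_\cG^2)&=\chi+\frac12\int_0^T\tr\big(\hat NP_{11}(I+\beta P_{11})^{-1}\big)\,dt .
\end{aligned}
\end{equation}
Here we have returned to the original matrices, since the last rows and columns of $N,\hat N,\beta$ vanish.

\emph{Step 2: asymptotics.} Put $\tilde P(s)=P_{11}(T-s/\kappa)/\kappa$ and $\tilde\beta(s)=\kappa\beta(s/\kappa)$. Both start at $0$. By (CG), they solve autonomous quadratic equations whose coefficients converge to those of
\[
\tilde P'=2I-2\tilde P\Psi^2\tilde P,\qquad\tilde\beta'=\Phi^2-\tilde\beta^2 .
\]
The limiting solutions are $\Psi^{-1}\tanh(2s\Psi)$ and $\Phi\tanh(s\Phi)$. They tend to the equilibria $\Psi^{-1}$ and $\Phi$. The linearizations there are $\Delta\mapsto-2(\Psi\Delta+\Delta\Psi)$ and $\Delta\mapsto-(\Phi\Delta+\Delta\Phi)$, which are negative definite. So each small Frobenius ball about an equilibrium is forward invariant for all large $m$. By continuous dependence, the solution enters that ball within a time independent of $m$.

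Consequently $P_{11}$ exists on $[0,T]$ for large $m$. Also $P_{11}(t)/\kappa\to\Psi^{-1}$ for $t<T$ and $\kappa\beta(t)\to\Phi$ for $t>0$, both boundedly. It follows that $\hat N(t)\to\Xi_\infty+\Phi^2=N$ boundedly for $t>0$. After division by $\kappa T$, the integral terms in (\ref{exact}) tend to $\gamma_\cF$ and to $\frac12\tr(N(\Phi+\Psi)^{-1})>0$. The latter equals $\gamma_\cG$, because
\[
N=2(\Phi^2-\Psi^2)=(\Phi+\Psi)(\Phi-\Psi)+(\Phi-\Psi)(\Phi+\Psi).
\]
Both Sharpe ratios therefore tend to infinity. Subtracting the two lines of (\ref{exact}) gives the limit in (\ref{gap}).

For (\ref{each}), translate $y$ so that $\bar y=0$ and $a=r\mathbf 1$. Then
\begin{align*}
-\dot P_{12}&=\big[(D-2M)^\top-P_{11}(N-2\Xi)\big]P_{12}+P_{11}d,\\
-\dot P_{22}&=2d^\top P_{12}-P_{12}^\top(N-2\Xi)P_{12}.
\end{align*}
In the time $s$, the first equation has bounded coefficients, and its matrix is close to $-2\Psi$ after a bounded time. So $P_{12}$ is bounded uniformly in $m$, and hence so is $P_{22}$. Thus $\chi/\kappa\to\frac12y_0^\top\Psi^{-1}y_0$, which gives (\ref{each}).

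\emph{Step 3: comparison.} We have $\Phi^2=2\Psi^2+\Xi_\infty$ and $\gamma_\cF=\tr\Psi+\tr(\Xi_\infty\Psi^{-1})$. Concavity of $K\mapsto\tr K^{1/2}$ yields
\[
\gamma_\cG\le(\sqrt2-1)\tr\Psi+\frac1{2\sqrt2}\tr(\Xi_\infty\Psi^{-1}),
\]
with equality if $\Xi_\infty=0$. Since $1/(2\sqrt2)<\sqrt2-1$, the inequality and its equality case follow.
\end{proof}

\section{Concluding Remarks}

A filter that becomes exact need not bring the two frontiers together. The proof of Theorem \ref{main} indicates why. The quadratic loss (\ref{quad}) is governed by the rare paths on which the premia stay within about $m^{-1/4}$ of zero, and $m^{-1/4}$ is also the resolution of the filter. On those paths the factors remain hidden however many stocks are added.

Three cases are not settled here: nonlinear factors correlated with the stocks, nonlinear premia without a common zero, and the true growth order when $\lambda=0$. In the last case Theorem \ref{main} says only that both exponents vanish. All the results concern the infimum of the variance, and we make no claim that it is attained under partial information.

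\end{document}
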